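\documentclass[letterpaper,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\C}{\mathbb C}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The Single-Actuator Limitation for Forced Oscillations in Linear Swing Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang \emph{et al.} recently proved a limitation of forced oscillation control in connected, lossless, linearized swing networks with positive inertia and damping. If one source and one actuator inject active power at different nodes, then at some positive frequency every nonzero control input enlarges at least one nodal amplitude. This paper gives a short, self-contained proof. By Cauchy's theorem, the real part of the transfer function from source power to actuator speed has zero integral over frequency, so it vanishes somewhere. At that frequency the source and control responses are orthogonal in the damping-weighted inner product, and control can only add to the total dissipation. The proof needs no cofactors, path expansions, phase counting, or case distinction, and it applies to every real symmetric positive semidefinite coupling matrix. For connected networks, the same method also removes the nonvanishing hypothesis from the known count of infeasible frequencies.
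\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{F}{orced} oscillations in a power system last as long as the periodic disturbance that drives them. Until the source is removed, an operator may oppose it with a controlled injection elsewhere in the grid~\cite{trudnowski}. Such an injection also spreads through the network, and it may relieve one location while harming another.

Wang \emph{et al.}~\cite{wang} formalized this concern through \emph{Pareto improvement}, which asks that some nodal amplitude fall and none rise. Their main result~\cite[Theorem~2]{wang} concerns connected, lossless, linearized swing networks with positive inertia and damping. It states that a single actuator placed away from the source fails this test at some positive frequency, whatever input it applies. Their proof follows the unwrapped phase of a ratio formed from three cofactors of the network matrix. It shows that two of these polynomials are Hurwitz, finds the degree of the third by a shortest-path expansion, identifies their common constant term, and applies a root-counting phase formula. Imaginary-axis zeros form a separate case. To our knowledge, this is the only earlier proof.

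Other tradeoffs of this kind have been reported. Xiao \emph{et al.}~\cite{xiao} showed that adding damping at one node can amplify individual branch flows. Feng~\cite{feng} derived a cross-frequency constraint on the feedback isolation of data center oscillations. These results concern passive modifications and feedback loops, whereas the limitation in~\cite{wang} allows the input to be chosen freely at each frequency.

Two classical ideas suggest a more direct argument. The first comes from active sound and vibration control. Nelson \emph{et al.}~\cite{nelson} minimized the total power output of primary and secondary sources. In the mechanical form used by Pavi\'c~\cite{pavic}, the optimal secondary force is proportional to the real part of the transfer mobility, so nothing is gained where that real part is zero. The second is Bode's resistance integral~\cite{bode}, which determines the frequency integral of the real part of a network function from its behavior at infinity. Langley's mass law for broadband excitation~\cite{langley} is a mechanical relative.

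Neither idea is new here. This paper combines them, and proves both in the form needed. Its contributions are the following.
\begin{enumerate}
\item The single-actuator limitation is proved in full from one norm estimate, one matrix identity, and Cauchy's theorem. The proof shows that even the damping-weighted sum of squared amplitudes cannot be reduced at the exceptional frequency.
\item For connected networks, the same integral recovers the finer information in the original proof. The frequency count of~\cite[Corollary~1]{wang} holds without its nonvanishing hypothesis, and at some frequency the source and actuator nodes alone obstruct improvement.
\end{enumerate}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:fixed} gives an obstruction at a prescribed frequency, and Section~\ref{sec:limit} shows that it must occur. Sections~\ref{sec:studies}--\ref{sec:conclusion} contain two examples, a discussion, and the conclusion. The appendices serve only the second contribution. The main proof does not use them.

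\section{Model and Performance Criterion}\label{sec:model}

\subsection{Grid Model}
As in~\cite{wang}, the angle deviations at the dynamic nodes $\V=\{1,\dots,n\}$ obey
\begin{equation}\label{eq:swing}
 M\ddot\theta+D\dot\theta+L\theta=e_sq(t)+e_cu(t),\qquad s\neq c.
\end{equation}
The source $q$ acts at node $s$, the control $u$ acts at node $c$, and $e_i$ denotes a coordinate vector. Throughout, the matrices are real and satisfy
\begin{equation}\label{eq:assume}
 \begin{gathered}
 M=\diag(m_i)\succ0,\qquad D=\diag(d_i)\succ0,\\
 L=L^{\mathsf T}\succeq0.
 \end{gathered}
\end{equation}
In~\cite{wang}, $L$ is the Laplacian of a connected graph with edge weights $w_{ik}>0$. We call this case a \emph{connected grid}. It satisfies~\eqref{eq:assume} because $x^*Lx$ is the sum of $w_{ik}|x_i-x_k|^2$ over the edges. Here $*$ is the conjugate transpose.

\subsection{Frequency Response}
The transfer matrix from injections to angles is $H(p)=(Mp^2+Dp+L)^{-1}$. It is more convenient to use the transfer matrix from injections to speeds, known in mechanics as the mobility:
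\begin{equation}\label{eq:G}
 G(p)=pH(p)=Z(p)^{-1},\quad Z(p)=Mp+D+L/p.
\end{equation}
The matrix $G$ is symmetric, and its entries $g_{ik}$ are rational functions with real coefficients.

\begin{lemma}[Bounded response]\label{lem:bounded}
$Z(p)$ is invertible whenever $\Rea p\geq0$ and $p\neq0$. No entry of $G$ has a pole in the closed half-plane $\Rea p\geq0$.
\end{lemma}

\begin{IEEEproof}
For such $p$, both $p$ and $1/p$ have nonnegative real part. With $d_{\min}=\min_id_i$, every $x\in\C^n$ therefore satisfies
\begin{equation}\label{eq:coercive}
 \|x\|\,\|Z(p)x\|\geq\Rea\{x^*Z(p)x\}\geq d_{\min}\|x\|^2 .
\end{equation}
Hence $Z(p)$ is invertible and $\|G(p)\|\leq1/d_{\min}$. A rational function tends to infinity at a pole, so this bound excludes poles from the closed half-plane, including the origin.
\end{IEEEproof}

For $\omega>0$, let $q(t)=\Rea\{\widehat qe^{\jj\omega t}\}$ with $\widehat q\neq0$, and let $u(t)=\Rea\{Ue^{\jj\omega t}\}$ with $U\in\C$. The vector of angle phasors is $Y=a+bU$, where
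\begin{equation}\label{eq:ab}
 a=\frac{\widehat q}{\jj\omega}\,G(\jj\omega)e_s,\qquad
 b=\frac{1}{\jj\omega}\,G(\jj\omega)e_c .
\end{equation}
Since $G(\jj\omega)$ is invertible, $b\neq0$.

\subsection{Pareto Improvement}
Let $\mathcal N\supseteq\V$ also contain the buses removed by Kron reduction. Their angles are fixed linear combinations of the dynamic-node angles.

\begin{definition}[Pareto improvement~\cite{wang}]
An input $U$ is a \emph{Pareto improvement} at $\omega$ if, relative to $U=0$, it raises no amplitude on $\mathcal N$ and lowers at least one.
\end{definition}

A Pareto improvement is nonzero and raises no amplitude on $\V$. It is therefore impossible at any frequency where
\begin{equation}\label{eq:onlyzero}
 |a_i+b_iU|\leq|a_i|\ \text{for all }i\in\V
 \quad\Longrightarrow\quad U=0 .
\end{equation}

\section{An Obstruction at a Prescribed Frequency}\label{sec:fixed}
We add the squared nodal amplitudes with weights $d_i$. Up to the factor $\omega^2/2$, this sum is the mean rate at which damping removes oscillation energy.

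\begin{lemma}[Orthogonal responses]\label{lem:orth}
If $\omega>0$ and $\Rea g_{cs}(\jj\omega)=0$, then
\begin{equation}\label{eq:increase}
 \sum_{i\in\V}d_i|a_i+b_iU|^2>\sum_{i\in\V}d_i|a_i|^2
 \quad\text{for all }U\neq0 .
\end{equation}
In particular,~\eqref{eq:onlyzero} holds at $\omega$.
\end{lemma}

\begin{IEEEproof}
At $p=\jj\omega$ we have $Z+Z^*=2D$, so
\begin{equation}\label{eq:balance}
 2G^*DG=G^*(Z+Z^*)G=G^*+G .
\end{equation}
Since $G$ is symmetric, the $(c,s)$ entry of the right side is $2\Rea g_{cs}(\jj\omega)=0$. By~\eqref{eq:ab}, this says that $b^*Da=0$. Thus
\begin{equation}
 (a+bU)^*D(a+bU)=a^*Da+|U|^2\,b^*Db ,
\end{equation}
and $b^*Db>0$ because $b\neq0$.
\end{IEEEproof}

Identity~\eqref{eq:balance} is the usual power balance. An equivalent form appears in~\cite[Lemma~1]{wang}, where it serves to show that the diagonal entries of $H$ are nonzero. The shortcut here comes from reading an off-diagonal entry.

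\section{The Limit of Single Actuation}\label{sec:limit}
The next statement contains~\cite[Theorem~2]{wang}.

\begin{theorem}[Single-actuator limitation]\label{thm:main}
Let $M,D,L$ satisfy~\eqref{eq:assume}, and let $s\neq c$. There is a finite $\omega_*>0$ at which~\eqref{eq:increase} holds. At this frequency~\eqref{eq:onlyzero} holds, and no input is a Pareto improvement on $\mathcal N$.
\end{theorem}

\subsection{The Integral Used in the Proof}
We need the simplest case of Bode's integral~\cite{bode}.

\begin{lemma}[Zero integral]\label{lem:integral}
Let $f$ be holomorphic on a neighborhood of the half-plane $\Rea p\geq0$. Suppose that, in this half-plane, $f(\bar p)=\overline{f(p)}$ and $f(p)=O(|p|^{-2})$ as $|p|\to\infty$. Then
\begin{equation}\label{eq:integral}
 \int_0^\infty\Rea f(\jj\omega)\,d\omega=0 ,
\end{equation}
and $\Rea f(\jj\omega)=0$ for some $\omega>0$.
\end{lemma}

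\begin{IEEEproof}
By Cauchy's theorem, $f$ integrates to zero around the right half-disk of radius $r$. The arc contributes $O(1/r)$, so $\int_{-\infty}^{\infty}f(\jj\omega)\,d\omega=0$. The real part of the integrand is even, which gives~\eqref{eq:integral}. A continuous real function on $(0,\infty)$ with zero integral must vanish somewhere.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
As $|p|\to\infty$,
\begin{equation}\label{eq:infinity}
 G(p)=\frac1p\Bigl(M+\frac Dp+\frac L{p^2}\Bigr)^{-1}
     =\frac{M^{-1}}{p}+O(|p|^{-2}).
\end{equation}
Since $M^{-1}$ is diagonal and $s\neq c$, it follows that $g_{cs}(p)=O(|p|^{-2})$. By Lemma~\ref{lem:bounded}, the real rational function $g_{cs}$ has no pole in $\Rea p\geq0$. Lemma~\ref{lem:integral} gives an $\omega_*>0$ with $\Rea g_{cs}(\jj\omega_*)=0$, and Lemma~\ref{lem:orth} completes the proof.
\end{IEEEproof}

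\subsection{Two Refinements}
The phase argument in~\cite{wang} yields two facts beyond the theorem. Both follow from other choices of $f$ in Lemma~\ref{lem:integral}. For a connected grid, let $\ell\geq1$ be the graph distance from $s$ to $c$. Let $z_+$ be the number of zeros of $g_{cs}$ in $\Rea p>0$, with multiplicity. Since $Mp^2+Dp+L$ is nonsingular there, $z_+$ equals the number of right-half-plane cofactor roots used in~\cite{wang}.

\begin{proposition}[Frequency count]\label{prop:count}
For a connected grid and $s\neq c$, the conclusions of Theorem~\ref{thm:main} hold at no fewer than $\ell+z_+$ distinct positive frequencies.
\end{proposition}

The proof is in Appendix~\ref{app:count}. In~\cite[Corollary~1]{wang}, this count of infeasible frequencies assumes that $g_{cs}(\jj\omega)\neq0$ for all $\omega>0$.

\begin{proposition}[Two-node obstruction]\label{prop:two}
For a connected grid and $s\neq c$, there is a positive frequency at which $|Y_s|\leq|a_s|$ and $|Y_c|\leq|a_c|$ together force $U=0$.
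\end{proposition}

This fact is implicit in the proof in~\cite{wang}. Appendix~\ref{app:two} derives it without tracking phases.

\section{Case Studies}\label{sec:studies}
Two networks with unit inertia, damping, and edge weights illustrate the argument in closed form.

\subsection{Two-Node Network}
Take $s=1$, $c=2$, and $\widehat q=1$. Then
\begin{equation}
 g_{21}(p)=\frac{1}{p^3+2p^2+3p+2}.
\end{equation}
At $p=\jj\omega$ the denominator has real part $2-2\omega^2$, so $\omega_*=1$. There $a=-\frac12[\jj,1]^{\mathsf T}$ and $b=-\frac12[1,\jj]^{\mathsf T}$. These vectors are orthogonal, and $|Y_1|^2+|Y_2|^2=\frac12(1+|U|^2)$.

\subsection{Three-Node Path}
Take the path of~\cite[Section~V]{wang}, with $s=1$ and a single actuator at the far end $c=3$. Then
\begin{equation}
 g_{31}(p)=\frac{1}{(p+1)(p^2+p+1)(p^2+p+3)} .
\end{equation}
At $p=\jj\omega$ the denominator has real part $3(\omega^4-3\omega^2+1)$. Lemma~\ref{lem:orth} thus applies at the two frequencies $(\sqrt5\pm1)/2$. This agrees with Proposition~\ref{prop:count}, since $\ell=2$ and $z_+=0$.

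\section{Discussion}\label{sec:discussion}
\subsection{Implications for Power Systems}
The proof gives a physical reason for the limitation. By~\eqref{eq:infinity}, a power impulse at the source causes no instantaneous change of speed at the actuator. This forces $\Rea g_{cs}(\jj\omega)$ to integrate to zero. The same quantity multiplies the only term of the total dissipation that control can make negative. The network topology plays no part in either step.

Lemma~\ref{lem:orth} also provides a test that uses one transfer function. If the uncontrolled speed at the actuator node is in quadrature with the forcing, Pareto improvement is impossible at that frequency.

\subsection{Limitations}
The test is only a sufficient condition for infeasibility, and Theorem~\ref{thm:main} does not place $\omega_*$ in any given operating band. The proof uses the symmetry of $L$, which generally fails when lines are lossy. As in~\cite{wang}, only small-signal active-power injections are treated.

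\section{Conclusion}\label{sec:conclusion}
For linear swing networks satisfying~\eqref{eq:assume}, the single-actuator limitation of Wang \emph{et al.} follows from power balance and Cauchy's theorem. The real part of the mobility between two distinct nodes must vanish at some positive frequency. There, every nonzero control input increases the total dissipation, and hence at least one nodal amplitude.

\appendices
\section{Proof of the Frequency Count}\label{app:count}
\subsection{Low- and High-Frequency Behavior}
For a connected grid, the kernel of $L$ is spanned by the all-ones vector $\one$. By Lemma~\ref{lem:bounded}, $G(0)$ is finite. Letting $p\to0$ in $(Mp^2+Dp+L)G=pI$ gives $LG(0)=0$, so each column of $G(0)$ is constant. Also, $\one^{\mathsf T}=\one^{\mathsf T}ZG=\one^{\mathsf T}(Mp+D)G$ gives $\one^{\mathsf T}DG(0)=\one^{\mathsf T}$. Hence
\begin{equation}\label{eq:zero}
 g_{ik}(0)=\frac{1}{d_1+\dots+d_n}>0\qquad\text{for all }i,k .
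\end{equation}
In particular, $g_{cs}$ is not identically zero, and $z_+$ is finite.

For large $|p|$, the diagonal matrix $\Lambda=Mp+D$ gives the expansion
\begin{equation}
 G=\sum_{k\geq0}\bigl(-p^{-1}\Lambda^{-1}L\bigr)^k\Lambda^{-1}.
\end{equation}
Each factor $L$ links only equal or adjacent nodes, so the terms with $k<\ell$ have zero $(c,s)$ entry. Since $\Lambda^{-1}=O(|p|^{-1})$, the remaining terms give
\begin{equation}\label{eq:decay}
 g_{cs}(p)=O(|p|^{-2\ell-1}).
\end{equation}

\subsection{Counting Sign Changes}
The function $\Rea g_{cs}(\jj\omega)$ is rational in $\omega$ and positive at zero, so it has finitely many zeros. Let $\omega_1,\dots,\omega_k$ be the positive frequencies where it changes sign. By Lemma~\ref{lem:orth}, it suffices to show that $k\geq\ell+z_+$.

Let $B$ be the monic real polynomial of degree $z_+$ whose roots are the zeros of $g_{cs}$ in $\Rea p>0$. Define
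\begin{equation}
 f(p)=\frac{g_{cs}(p)}{B(p)B(-p)}\prod_{i=1}^k(\omega_i^2+p^2).
\end{equation}
The roots of $B(p)$ cancel, and those of $B(-p)$ lie in $\Rea p<0$. Thus $f$ is real rational with no pole in $\Rea p\geq0$. Moreover,
\begin{equation}
 \Rea f(\jj\omega)=\frac{\Rea g_{cs}(\jj\omega)}{|B(\jj\omega)|^2}
 \prod_{i=1}^k(\omega_i^2-\omega^2)
\end{equation}
is positive at zero and never changes sign, so~\eqref{eq:integral} fails. If $k<\ell+z_+$, however,~\eqref{eq:decay} gives $f(p)=O(|p|^{-3})$, and Lemma~\ref{lem:integral} yields~\eqref{eq:integral}. This contradiction proves Proposition~\ref{prop:count}.

\section{Proof of the Two-Node Obstruction}\label{app:two}
Taking $x=G(p)e_i$ in~\eqref{eq:coercive} shows that $\Rea g_{ii}(p)>0$ for $\Rea p\geq0$, $p\neq0$. By~\eqref{eq:zero}, this also holds at $p=0$. The principal square roots $\alpha=\sqrt{g_{ss}}$ and $\beta=\sqrt{g_{cc}}$ are therefore holomorphic, nonzero, and conjugate-symmetric near the closed half-plane. Set
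\begin{equation}
 f=\frac{g_{cs}}{\alpha\beta}.
\end{equation}
The cofactor ratio studied in~\cite{wang} is $1/f^2$.

By~\eqref{eq:infinity}, $1/(\alpha\beta)=O(|p|)$, so~\eqref{eq:decay} gives $f(p)=O(|p|^{-2})$. Lemma~\ref{lem:integral} supplies an $\omega>0$ with $f(\jj\omega)=\jj t$ for some real $t$. At this frequency, put $z=\beta U/(\alpha\widehat q)$. Then
\begin{equation}
 \jj\omega Y_s=\alpha^2\widehat q\,(1+\jj tz),\qquad
 \jj\omega Y_c=\alpha\beta\widehat q\,(\jj t+z).
\end{equation}
The two amplitude constraints become $|1+\jj tz|^2\leq1$ and $|\jj t+z|^2\leq t^2$. When they are added, the cross terms $\mp2t\Ima z$ cancel, leaving
\begin{equation}
 (1+t^2)(1+|z|^2)\leq1+t^2 .
\end{equation}
Hence $z=0$ and $U=0$, which proves Proposition~\ref{prop:two}.

\end{document}
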